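# Nyström Approximation via Diagonal Shifting: Sharp Bounds, an Algorithm, and Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method approximates a symmetric positive semidefinite (SPSD) matrix $K$ by $CW^\dagger C^T$, where $C$ contains $c$ columns of $K$ and $W$ is the corresponding principal submatrix. A relative-error bound in the Frobenius norm requires $c$ to grow like the square root of the matrix size. We ask whether spectral shifting, which was introduced for the more expensive prototype model, can remove this obstacle.

One common shift cannot, but one shift per selected column can. For every SPSD matrix and every $c>k$, a deterministic algorithm finds at most $c$ columns and a diagonal matrix $\Delta$ such that
$$\|K-C(W-\Delta)^{-1}C^T\|_F\le\frac{1}{1-\sqrt{k/c}}\,\|K-K_k\|_F ,$$
where $K_k$ is a best rank-$k$ approximation. A lower bound shows that $(1+o(1))k/\epsilon^2$ columns are necessary as well as sufficient for error ratio $1+\epsilon$. In the Schatten $p$-norm the answer is $\Theta(k/\epsilon^p)$ for each fixed $p\in[1,2]$, and no dimension-free bound exists for $p>2$. With complex shifts, the Frobenius upper bound extends to indefinite matrices.

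## 1 Introduction

Kernel methods work with an $n\times n$ SPSD matrix $K$ that is often too large to store or factor. The Nyström method (Williams and Seeger, 2001) replaces it by $CW^\dagger C^T$. Its intersection matrix $W^\dagger$ is very simple, but accuracy suffers. Wang and Zhang (2013) showed that the bound
$$\|K-\tilde K\|_F\le(1+\epsilon)\|K-K_k\|_F \tag{1}$$
can require $\Omega(\sqrt{nk/\epsilon})$ Nyström columns, however they are chosen.

Wang, Luo, and Zhang (2016) studied two more accurate models. The *prototype model* discards $W^\dagger$ and optimizes every entry of the intersection matrix; they proved that it attains (1) with $\Theta(k/\epsilon)$ columns. The *spectral shifting model* refines the prototype model by taking columns of $K-\delta I$. They observed that shifting can be combined with other models too.

This suggests a question that, to our knowledge, has not been studied:

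> Can shifting alone give the Nyström method a relative-error bound with a number of columns independent of $n$? If so, how many columns are needed?

**Common shift vs. individual shifts.** The standard hard instance for the Nyström method is a low-rank matrix plus a multiple of the identity, so replacing $W$ by $W-\delta I$ looks promising. We show that this fails once the matrix has two different noise levels. We therefore give each selected column its own shift and study $C(W-\Delta)^{-1}C^T$ with $\Delta$ diagonal.

**The difficulty.** This model has $c$ free parameters, whereas the prototype model has $c(c+1)/2$. Moreover, subtracting from the diagonal pushes $W$ toward singularity. A shift large enough to remove the bias of the Nyström method may therefore create a larger error. We determine the outcome of this trade-off.

### 1.1 Contributions

#### 1.1.1 Contributions: Theories

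For $k\ge2$, a common shift of either sign needs $\Omega(\sqrt{nk})$ columns for any constant error ratio. So does every nonnegative diagonal regularization of $W$ (Theorem 3). With arbitrary real shifts, the worst-case squared ratio is at least $1+2\sqrt{k/c}$ (Theorem 4).

#### 1.1.2 Contributions: Algorithms

We give a deterministic algorithm with error ratio at most $(1-\sqrt{k/c})^{-1}$ (Theorem 5). Its output is SPSD, and it needs no assumption on coherence or spectral decay. Its column count matches the lower bound as $\epsilon\to0$, including the leading constant.

#### 1.1.3 Contributions: Extensions

We determine the order of the column count in every Schatten norm (Theorem 8). The unshifted method has a dimension-free relative-error bound only for $p=1$. Shifting extends this range to exactly $1\le p\le2$. We also treat indefinite matrices (Theorem 9).

### 1.2 Paper Organization

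Section 2 fixes notation, and Section 3 defines the model. Sections 4, 5, and 6 give the lower bounds, the algorithm, and the extensions. The appendices contain the proofs.

## 2 Notation

We write $e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $\oplus$ for the block diagonal sum, and $\preceq$ for the semidefinite order. The Schatten norm is $\|A\|_{S_p}=(\sum_i\sigma_i(A)^p)^{1/p}$. Thus $\|A\|_F=\|A\|_{S_2}$, and $\|A\|_2=\|A\|_{S_\infty}$ is the spectral norm. The rank-$k$ truncated SVD of $K$ is $K_k$, where $k\ge1$.

For $S\subseteq\{1,\dots,n\}$, let $P$ have columns $e_j$, $j\in S$. We put $C=KP$ and $W=P^TKP$.

## 3 SPSD Matrix Approximation Models

### 3.1 Motivations

Take $K=I+\mathbf 1\mathbf 1^T$ and $k=1$, so that $\|K-K_1\|_F^2=n-1$. Select $c$ columns and replace $W$ by $W-\delta I$, with $0\le\delta<1$. By Lemma 11, each off-diagonal entry outside the selected rows and columns has error $(1-\delta)/(c+1-\delta)$.

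At $\delta=0$ these entries contribute about $n^2/c^2$ to the squared error. Moving $\delta$ toward $1$ reduces this bias. However, the residual also has $c-1$ eigenvalues equal to $-\delta/(1-\delta)$. Balancing the two effects leaves an excess of about $2n/\sqrt c$. Our results show that, to leading order, this is the worst case for $k=1$.

### 3.2 The Shifted Nyström Model

**Definition 1.** A *shifted Nyström approximation* with at most $c$ columns is a matrix
$$\tilde K=C(W-\Delta)^{-1}C^T ,$$
where $|S|\le c$, the matrix $\Delta=\operatorname{diag}(\delta_j)_{j\in S}$ is real, and $W-\Delta$ is nonsingular. The empty set gives $\tilde K=0$. The worst-case error ratio is
$$\rho_p(k,c)=\sup_K\ \inf_{S,\Delta}\ \frac{\|K-\tilde K\|_{S_p}}{\|K-K_k\|_{S_p}},$$
where $K$ ranges over SPSD matrices of all sizes with rank greater than $k$.

The ordinary Nyström method is the case $\Delta=0$, after redundant columns are discarded. Given $S$ and $\Delta$, both methods read only the selected columns and have the same cost. Table 1 compares the models.

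**Table 1.** Worst-case number of columns needed for (1).

| Model | Intersection matrix | Columns | Source |
|---|---|---|---|
| Nyström | $W^\dagger$ | $\Omega(\sqrt{nk/\epsilon})$ | Wang and Zhang (2013) |
| Common shift, $k\ge2$ | $(W-\delta I)^{-1}$ | $\Omega(\sqrt{nk})$ | Theorem 3 |
| Individual shifts | $(W-\Delta)^{-1}$ | $(1+o(1))k/\epsilon^2$ | Corollary 6 |
| Prototype | $C^\dagger K(C^\dagger)^T$ | $\Theta(k/\epsilon)$ | Wang et al. (2016) |

**Remark 2.** Following the spectral shifting model more literally, one can subtract a diagonal matrix $D$ from $K$, apply the Nyström formula, and add $D$ back:
$$\hat K=\bar C(W-\Delta)^{-1}\bar C^T+D,\qquad \bar C=(K-D)P,\quad \Delta=P^TDP .$$
For $D=P\Delta P^T$, the residual $K-\hat K$ is $K-\tilde K$ with the selected rows and columns set to zero. Hence the error bounds of Theorems 5 and 8(a) also hold for $\hat K$. Appendices B and C show that the Frobenius lower bounds hold for $\hat K$ too, whatever $D$ is.

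## 4 Theories

### 4.1 Lower Bound for a Common Shift

The first result shows that the shifts must be allowed to differ, and that some must be allowed to decrease the diagonal of $W$.

**Theorem 3.** Let $k\ge2$, let $n$ be a multiple of $k$, and let $k\le c\le n/24$. There is an $n\times n$ SPSD matrix $K$ such that every shifted Nyström approximation with at most $c$ columns, and with either $\Delta=\delta I$ or $\Delta\preceq0$, satisfies
$$\|K-\tilde K\|_F\ge\frac{\sqrt{nk}}{73\,c}\,\|K-K_k\|_F>0 .$$

### 4.2 Lower Bound for Arbitrary Shifts

**Theorem 4.** For all $k,c\ge1$,
$$\rho_2(k,c)^2\ge1+2\sqrt{k/c}.$$

Both proofs use block matrices of the kind introduced by Wang and Zhang (2013). On the same family, Wang et al. (2016) obtained the lower bound $1+2k/c$ for the squared ratio of the prototype model as $n\to\infty$. Restricting the correction to the diagonal thus replaces $k/c$ by its square root.

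## 5 Column Selection Algorithm

### 5.1 Related Work

The unshifted Nyström method is well understood in the trace norm. The theorem of Guruswami and Sinop (2012), applied to $K^{1/2}$, gives $c\ge k$ columns with
$$\|K-CW^\dagger C^T\|_{S_1}\le\frac{c+1}{c+1-k}\|K-K_k\|_{S_1}. \tag{2}$$
Randomly pivoted Cholesky gives trace-norm guarantees efficiently (Chen et al., 2025; Epperly, 2026). The Frobenius bounds of Gittens and Mahoney (2016) contain an additional term proportional to $\|K-K_k\|_{S_1}$.

Known routes to (1) change the model more substantially. They use separate row and column samples (Drineas et al., 2008), or they fit low-rank factors by regression. The latter can be done from $\tilde O(nk/\epsilon)$ entries (Bakshi et al., 2020, improving on Musco and Woodruff, 2017). Garg and Dereziński (2025) replace $W$ by a block diagonal matrix, with regularized spectral approximation as the goal.

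Reducing the diagonal of a covariance matrix is an old idea in factor analysis (see Albert, 1944). The closest analysis we know is that of LeJeune et al. (2024), who study sketched inverses with a scalar regularizer that may be negative. Their results are asymptotic and concern i.i.d. or asymptotically free sketches. Theorem 3 shows that a scalar does not suffice for column selection.

Our algorithm borrows two ideas. Alternating a small resolvent shift with a rank-one update comes from Batson, Spielman, and Srivastava (2012). Averaging over columns according to their squared residual norms comes from the adaptive sampling of Deshpande et al. (2006).

### 5.2 The Shifted Pivoting Algorithm

When $K$ and $\Delta$ are invertible, the Woodbury identity gives
$$K-C(W-\Delta)^{-1}C^T=(K^{-1}+\Gamma)^{-1},\qquad \Gamma=-P\Delta^{-1}P^T .$$
We therefore seek a sparse diagonal $\Gamma$ that makes this inverse small. The dense choice $\Gamma=tI$ works well, since it brings every eigenvalue of the inverse below $1/t$. The algorithm starts from $tI$ and removes it in $c$ equal parts. After each removal, it compensates by changing one diagonal entry.

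**Algorithm 1 (Shifted Pivoting).** Input: a nonzero SPSD matrix $K$, an integer $c$, and $t>0$.

1. Set $h=t/c$, $\;G=K(I+tK)^{-1}$, and $\Gamma=0$.
2. Repeat $c$ times:
   - **Release.** Set $H=G(I-hG)^{-1}$. For each nonzero column of $H$, let $v_j=He_j/\|He_j\|_2$.
   - **Select.** Choose $j$ maximizing $v_j^THv_j$, and set $\eta=\max\{0,v_j^THv_j\}$.
   - **Pivot.** Set $G=H-\eta v_jv_j^T$. With $\omega=\eta/\|He_j\|_2^2$, add $\omega/(1-\omega H_{jj})$ to $\Gamma_{jj}$.
3. Return $S=\{j:\Gamma_{jj}\ne0\}$ and the shifts $\delta_j=-1/\Gamma_{jj}$.

An ordinary Cholesky step has $\omega H_{jj}=1$. Here the step length comes from a line search and may be much longer. If $\omega H_{jj}=1$ happens to hold exactly, we decrease $\eta$ slightly. All our one-round bounds are strict inequalities, so a small enough change preserves them.

**Theorem 5.** For every SPSD matrix $K$ and all $c>k$, there is an SPSD shifted Nyström approximation with at most $c$ columns such that
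$$\|K-\tilde K\|_F\le\frac{1}{1-\sqrt{k/c}}\,\|K-K_k\|_F .$$
If $\operatorname{rank}K>k$, Algorithm 1 finds it with $t^2=(\sqrt{kc}-k)/\|K-K_k\|_F^2$. For $c\le n$, the cost is one eigenvalue decomposition and $O(n^2c^2)$ further arithmetic operations.

Already $c=k+1$ gives a dimension-free ratio, at most $2(k+1)$. Combining Theorems 4 and 5 answers the question in the introduction.

**Corollary 6.** The least $c$ with $\rho_2(k,c)\le1+\epsilon$ satisfies
$$\frac{k}{\epsilon^2(1+\epsilon/2)^2}\le c\le\left\lceil\frac{k(1+\epsilon)^2}{\epsilon^2}\right\rceil .$$

**Remark 7.** Apply the construction to $K=A^{-1}$, where $A$ is positive definite of size $n>k$. It gives a diagonal $\Gamma$ with at most $c$ nonzero entries such that
$$\|(A+\Gamma)^{-1}\|_F\le\frac{1}{1-\sqrt{k/c}}\ \inf_{\operatorname{rank}Z\le k}\|(A+Z)^{-1}\|_F ,$$
because $A^{-1}-(A+Z)^{-1}$ has rank at most $k$. Thus a few diagonal changes, which create no fill-in, compete with every rank-$k$ change.

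### 5.3 Discussions

Algorithm 1 reads all of $K$ and takes cubic time. It establishes what the model can achieve, but it is not yet a large-scale method. Our lower bounds concern the inverse in Definition 1. They do not cover methods that also truncate the spectrum of $W-\Delta$.

## 6 Extensions

### 6.1 Schatten Norms

The unshifted Nyström method has an unbounded worst-case ratio for every $p>1$ (Appendix E.3). With shifts, the threshold moves to $p=2$.

**Theorem 8.**

(a) Let $1<p\le2$, $\;0<\epsilon\le1/3$, and $L_p=1000^{1/(p-1)}$. If $c\ge L_pk/\epsilon^p$, every SPSD matrix $K$ has an SPSD shifted Nyström approximation with at most $c$ columns such that
$$\|K-\tilde K\|_{S_p}^p\le(1+3\epsilon)\|K-K_k\|_{S_p}^p .$$

(b) For $1\le p\le2$ and $c\ge k$, we have $\rho_p(k,c)^p\ge1+\frac1{76}(k/c)^{1/p}$.

(c) For $2<p\le\infty$, we have $\rho_p(k,c)=\infty$ for all $k$ and $c$.

Together with (2), this gives the column count $\Theta(k/\epsilon^p)$ for each fixed $p\in[1,2]$ and all sufficiently small $\epsilon$. Part (c) reflects the known obstruction to column selection in the spectral norm (Boutsidis et al., 2014).

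### 6.2 Indefinite Matrices

The Frobenius bound for the prototype model holds for all symmetric matrices. Nyström-type methods for indefinite matrices have relied on truncation (Nakatsukasa and Park, 2023) or on a further sketched regression (Chen et al., 2026). Complex diagonal shifts are another remedy.

**Theorem 9.** Let $K$ be real symmetric and $c>2k$. There are at most $c$ columns and a complex diagonal matrix $\Delta$ such that the real symmetric matrix $U=\operatorname{Re}\,[(W-\Delta)^{-1}]$ satisfies
$$\|K-CUC^T\|_F\le\frac{1}{1-\sqrt{2k/c}}\,\|K-K_k\|_F .$$

## 7 Conclusions

The dependence on $n$ in the Frobenius error ratio of the Nyström method can be removed by changing only the diagonal of $W$. The resulting model needs $(1+o(1))k/\epsilon^2$ columns, which places it strictly between the Nyström method and the prototype model. We leave open whether comparable columns and shifts can be found in time linear in $n$, and whether real shifts suffice for indefinite matrices.

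## Appendix A. Key Lemmas

For a real or complex matrix $X=X^T$ and a diagonal matrix $\Gamma$, define
$$X[\Gamma]=X(I+\Gamma X)^{-1}$$
whenever the inverse exists. This matrix has the same rank as $X$. For invertible $X$, it equals $(X^{-1}+\Gamma)^{-1}$.

**Lemma 10.**

(a) Suppose $X[\Gamma]$ is defined. Then $X[\Gamma][\Gamma']$ is defined if and only if $X[\Gamma+\Gamma']$ is, and the two are equal.

(b) If $\omega X_{jj}\ne1$ and $\gamma=\omega/(1-\omega X_{jj})$, then $X[\gamma e_je_j^T]=X-\omega Xe_je_j^TX$.

(c) Let $\Gamma=-P\Delta^{-1}P^T$. Then $K[\Gamma]$ is defined if and only if $W-\Delta$ is nonsingular, and in that case $K[\Gamma]=K-C(W-\Delta)^{-1}C^T$.

*Proof.* Part (a) follows from
$$I+\Gamma'X[\Gamma]=\big(I+(\Gamma+\Gamma')X\big)(I+\Gamma X)^{-1}.$$
For (b), direct multiplication gives $(I+\gamma e_je_j^TX)^{-1}=I-\omega e_je_j^TX$. For (c), we have $\det(I+\Gamma K)=\det(I-\Delta^{-1}W)$, and the Woodbury identity gives $(I+\Gamma K)^{-1}=I-P(W-\Delta)^{-1}C^T$. ∎

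All the lower bounds use the matrix $B=I_m+\mathbf 1\mathbf 1^T$.

**Lemma 11.** Consider a shifted Nyström approximation of $B$ with $q<m$ columns and shifts $\delta_i\ne1$. Put
$$u=m-q,\qquad y_i=\frac{\delta_i}{1-\delta_i},\qquad s=1+\sum_{i\in S}\frac1{1-\delta_i}=1+q+\sum_{i\in S}y_i .$$
Then $s\ne0$, and every off-diagonal entry of the residual outside the selected rows and columns equals $1/s$. The residual is orthogonally similar to $I_{u-1}\oplus M$, where
$$M=\begin{pmatrix}1+u/s&\sqrt u\,y^T/s\\ \sqrt u\,y/s&-\operatorname{diag}(y)+yy^T/s\end{pmatrix}. \tag{3}$$

*Proof.* We have $\det(W-\Delta)=s\prod_i(1-\delta_i)$, so $s\ne0$. Let $d_i=-y_i$ for $i\in S$ and $d_i=1$ otherwise. If all shifts are nonzero, Lemma 10(c) shows that the inverse of the residual is
$$B^{-1}+\Gamma=\operatorname{diag}(d)^{-1}-\mathbf 1\mathbf 1^T/(m+1).$$
Since $m+1-\sum_id_i=s$, the Sherman–Morrison formula gives the residual $\operatorname{diag}(d)+dd^T/s$. By continuity, this formula also holds when some shifts vanish.

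Vectors supported outside $S$ whose entries sum to zero are eigenvectors with eigenvalue $1$. On their orthogonal complement, the basis $\mathbf 1_{S^c}/\sqrt u$, $(-e_i)_{i\in S}$ gives (3). ∎

The residual of a block diagonal matrix is the direct sum of the residuals of its blocks. The residual is also continuous on the open set of admissible $\Delta$. In the lower bounds for arbitrary shifts, we may therefore assume that no shift equals $1$.

## Appendix B. Proof of Theorem 3

Let $m=n/k\ge24$ and $K=\theta_1B\oplus\dots\oplus\theta_kB$, where $\lfloor k/2\rfloor$ of the coefficients equal $1$ and the others equal $3$. Then $0<\|K-K_k\|_F^2\le9n$.

Under either hypothesis on $\Delta$, some $\theta\in\{1,3\}$ satisfies $|\theta-\delta_i|\ge1$ for all $i$. Consider a block $\theta B$ containing $q<m$ selected columns. By Lemma 11 and scaling, its off-diagonal residual entries outside the selected rows and columns have absolute value
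$$\frac{\theta}{\big|1+\sum_i\theta/(\theta-\delta_i)\big|}\ge\frac{\theta}{1+q\theta}\ge\frac1{q+1}.$$

At least $k/3$ blocks have coefficient $\theta$, and fewer than $k/6$ blocks have $q>6c/k$. Hence at least $k/6$ blocks have coefficient $\theta$ and $q\le6c/k\le m/4$. Each of them has $q+1\le7c/k$ and contains $(m-q)(m-q-1)\ge m^2/2$ such entries. Therefore
$$\|K-\tilde K\|_F^2\ge\frac k6\cdot\frac{m^2}2\cdot\frac{k^2}{49c^2}=\frac{n^2k}{588c^2}.$$
The theorem follows from $9\cdot588<73^2$. The matrices $\tilde K$ and $\hat K$ agree on all the entries we counted, so the bound holds for $\hat K$ too. ∎

## Appendix C. Proof of Theorem 4

### C.1 Proof of the Theorem

Fix $k$ and $c$, and let $m\to\infty$. Implied constants may depend on $k$ and $c$, but not on the shifts. Let $K$ be the direct sum of $k$ copies of $B$, so that $\|K-K_k\|_F^2=k(m-1)$.

A block with no selected column contributes at least $m^2$ to the squared error, which is more than we need. So consider a block with $1\le q\le c$ selected columns. In the notation of Lemma 11, put
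$$Y=\|y\|_2,\qquad w=Y/|s|,\qquad z=u/|s| .$$
The matrices $\operatorname{diag}(y)$ and $yy^T/s$ have Frobenius norms $Y$ and $Yw$. The reverse triangle inequality applied to (3) gives
$$\|M\|_F^2\ge(z-1)^2+2uw^2+Y^2(1-w)^2 . \tag{4}$$
Since $Yz=uw$, we have $z^2+Y^2(1-w)^2\ge2uw(1-w)$. Hence $\|M\|_F^2\ge2uw-2z$.

Next, $|s|\le1+q+\sqrt q\,Y$. Multiplying by $u/|s|$ gives $uw\ge\big(u-(1+q)z\big)/\sqrt q$, and so
$$\|M\|_F^2\ge\frac{2u}{\sqrt q}-(2q+4)z .$$
We use this bound when $z\le1+\sqrt{2m}$. Otherwise (4) gives $\|M\|_F^2>2m$. In both cases,
$$\|M\|_F^2\ge\frac{2m}{\sqrt q}-O(\sqrt m). \tag{5}$$

Let $q_1,\dots,q_k$ be the column counts of the blocks. Their sum is at most $c$, so convexity gives $\sum_bq_b^{-1/2}\ge k\sqrt{k/c}$. Adding the contribution $u-1$ of each block, we obtain
$$\|K-\tilde K\|_F^2\ge km\big(1+2\sqrt{k/c}\big)-O(\sqrt m).$$
Divide by $k(m-1)$ and take the limit. ∎

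### C.2 The Variant in Remark 2

Repeat each index $N>c+1$ times: let $E=I\otimes\mathbf 1_N$ and $K'=EKE^T$. Then $\|K'-K'_k\|_F=N\|K-K_k\|_F$. If $\Gamma'$ is diagonal with at most $c$ nonzero entries, so is $\Gamma=E^T\Gamma'E$. Moreover,
$$\det(I+\Gamma'K')=\det(I+\Gamma K),\qquad K'[\Gamma']=E\,K[\Gamma]\,E^T .$$
Each entry of $K[\Gamma]$ thus appears at least $(N-c)(N-c-1)$ times among the off-diagonal residual entries of $K'$ outside the selected rows and columns. On these entries the two models agree. Zero shifts are covered by continuity. Letting $N\to\infty$ proves the same lower bound for $\hat K$. ∎

## Appendix D. Proof of Theorem 5

### D.1 Key Lemmas

The first lemma does not depend on the selection rule.

**Lemma 12.** Run Algorithm 1 with any choices of $j$ and $\eta\ge0$ such that $\omega H_{jj}\ne1$. Then $I-hG\succ0$ before every release, and $H\ne0$. The final $G$ equals $K-\tilde K$, where $\tilde K$ is an SPSD shifted Nyström approximation with the returned columns and shifts.

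*Proof.* Let $G_i$ and $\Gamma_i$ be the values after $i$ rounds, and put $t_i=t-ih$. We show by induction that
$$G_i=K[\Gamma_i+t_iI],\qquad G_i\preceq K[t_iI].$$
Both statements hold for $i=0$. For $i<c$ we have $t_i\ge h$, so $G_i\preceq K[t_iI]\prec h^{-1}I$, and the release is defined. The map
$$X\mapsto X[-hI]=h^{-1}\big((I-hX)^{-1}-I\big)$$
preserves the semidefinite order on $\{X\prec h^{-1}I\}$. By Lemma 10(a),
$$H=K[\Gamma_i+t_{i+1}I]\preceq K[t_{i+1}I].$$
In particular, $H$ has the same rank as $K$. The pivot subtracts an SPSD matrix, and Lemma 10(a,b) identifies the result as $K[\Gamma_{i+1}+t_{i+1}I]$.

At the end, $G_c=K[\Gamma_c]\preceq K$, and $\Gamma_c$ has at most $c$ nonzero entries. Lemma 10(c) completes the proof. ∎

For a nonzero symmetric matrix $H$, the probabilities $\pi_j=\|He_j\|_2^2/\|H\|_F^2$ satisfy
$$\sum_j\pi_jv_jv_j^T=H^2/\|H\|_F^2 . \tag{6}$$
We also use the following case of the Cauchy–Schwarz inequality, valid for $\phi>h^2$:
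$$(1+h\eta)^2\le\big((\phi-h^2)+h^2\big)\Big(\frac1{\phi-h^2}+\eta^2\Big). \tag{7}$$

The next lemma is the main step. It shows that a release of size $h$ costs only $h^2$ once the pivot is made.

**Lemma 13.** Let $G\neq0$ be symmetric, with $I-hG\succ0$ and $\|G\|_F^2<1/\phi$, where $\phi>h^2$. One round of Algorithm 1 produces a matrix $G'$ with $\|G'\|_F^2<1/(\phi-h^2)$.

*Proof.* Let $x_i$ be the eigenvalues of $H$. Put $F=\sum_ix_i^2$ and $\alpha=\sum_ix_i^3/F$. By (6), $\sum_j\pi_jv_j^THv_j=\alpha$. The selection rule therefore gives
$$\eta\ge\alpha,\qquad\|G'\|_F^2=F-\eta^2 .$$
Since $I+hH=(I-hG)^{-1}\succ0$, every $1+hx_i$ is positive. The eigenvalues of $G$ are $x_i/(1+hx_i)$. Jensen's inequality with weights $x_i^2/F$ yields
$$\frac1\phi>\|G\|_F^2=F\sum_i\frac{x_i^2}{F}\,\frac1{(1+hx_i)^2}\ge\frac F{(1+h\alpha)^2}\ge\frac F{(1+h\eta)^2}.$$
By (7), $F<(1+h\eta)^2/\phi\le1/(\phi-h^2)+\eta^2$. ∎

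### D.2 Proof of the Theorem

If $\operatorname{rank}K\le k$, choose a nonsingular principal submatrix of order $\operatorname{rank}K$ and set $\Delta=0$. Its Schur complement has rank zero, so the approximation is exact.

Otherwise put $T=\|K-K_k\|_F^2>0$ and $r=\sqrt{k/c}$. The stated parameter is $t^2=k(1-r)/(rT)$. Writing $\lambda_i$ for the eigenvalues of $K$, we have
$$\|G_0\|_F^2=\sum_i\frac{\lambda_i^2}{(1+t\lambda_i)^2}<\frac k{t^2}+T=\frac T{1-r}.$$
Let $\phi_i=(1-r)/T-ih^2$. Since $ch^2=t^2/c=r(1-r)/T$, we have $\phi_c=(1-r)^2/T>0$. Lemmas 12 and 13 therefore apply in every round, and
$$\|K-\tilde K\|_F^2=\|G_c\|_F^2<\frac{T}{(1-r)^2}.$$

For the cost, note that $v_j^THv_j=(H^3)_{jj}/(H^2)_{jj}$. A round thus needs only the diagonals of $H$, $H^2$, and $H^3$. By Lemma 10, in round $i$ we have
$$H=X-XP(P^TXP-\Delta)^{-1}P^TX,\qquad X=K[t_iI],$$
with the current columns and shifts. Given the eigenvalue decomposition of $K$, the matrices $X^\ell P$ and the diagonals of $X^\ell$, for $\ell\le3$, cost $O(n^2c)$ operations. The required diagonals then cost $O(nc^2)$. ∎

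## Appendix E. Proof of Theorem 8

### E.1 Proof of Part (a)

For $1\le p\le2$, the Clarkson–McCarthy inequality (McCarthy, 1967) states that
$$\|X+Z\|_{S_p}^p+\|X-Z\|_{S_p}^p\le2\|X\|_{S_p}^p+2\|Z\|_{S_p}^p .$$
If $X$ is fixed and $\mathbb EZ=0$, Jensen's inequality gives $\mathbb E\|X-Z\|_{S_p}^p\ge\|X\|_{S_p}^p$. Hence
$$\mathbb E\|X+Z\|_{S_p}^p\le\|X\|_{S_p}^p+2\,\mathbb E\|Z\|_{S_p}^p . \tag{8}$$

**Initialization.** As before, we may assume $\operatorname{rank}K>k$. Scale $K$ so that $T=\|K-K_k\|_{S_p}^p=k/\epsilon$. We run Algorithm 1 with $t=1$, $h=1/c$, and a different selection rule.

Let $g_i=\lambda_i/(1+\lambda_i)$ be the eigenvalues of $G_0$ in decreasing order. Put
$$a=\sum_ig_i^p,\qquad b=\sum_ig_i^{p+1},\qquad d=\sum_ig_i^2,\qquad\zeta=\max\{1,b/k\}.$$
We have $g_i^p(1+g_i)\le\min\{2,\lambda_i^p\}$, so
$$a+b\le T+2k\le2T . \tag{9}$$
Since $2=p(p-1)+(p+1)(2-p)$, Hölder's inequality gives $d\le a^{p-1}b^{2-p}$. Therefore
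$$d\le2k\epsilon^{1-p}\zeta^{2-p},\qquad d/c\le2\epsilon\,\zeta^{2-p}/L_p . \tag{10}$$
Also $d\le a\le2k/\epsilon\le2c/L_p$, which implies $h\sqrt d\le1/10$.

**One round.** Let $f(G)=\max\{0,\|G\|_F-\sqrt d\}^2$ be the squared distance from $G$ to the Frobenius ball of radius $\sqrt d$. Define the potential
$$\Phi(G)=\|G\|_{S_p}^p+\frac{2T}{d}f(G),$$
so that $\Phi(G_0)=a$.

Suppose $\Phi(G)\le2T$. Then $\|G\|_F\le2\sqrt d$ and $h\|G\|_2\le1/5$. It follows that $\|H\|_F\le\frac52\sqrt d$ and $h\|H\|_2\le1/4$. Take $\eta=h\|H\|_F^2<7d/c$, and draw $j$ with probability $\pi_j$. By (6) and the identity $H=G(I+hH)$, the new matrix is $G'=X+Z$, where
$$X=H-hH^2=G(I-h^2H^2),\qquad Z=\eta\big(\mathbb E[v_jv_j^T]-v_jv_j^T\big).$$

The matrices $G$ and $H$ commute, and $0\preceq I-h^2H^2\preceq I$. Hence $\Phi(X)\le\Phi(G)$.

The matrix $Z$ has mean zero and $\mathbb E\|Z\|_F^2\le\eta^2$. It is a difference of two SPSD matrices of trace $\eta$, so $\|Z\|_2\le\eta$ and $\|Z\|_{S_1}\le2\eta$. Thus $\|Z\|_{S_p}^p\le2\eta^p$. If $X_\circ$ is the point of the ball nearest to $X$, then
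$$\mathbb Ef(X+Z)\le\mathbb E\|X+Z-X_\circ\|_F^2\le f(X)+\eta^2 .$$
Combining this with (8), we find
$$\mathbb E\,\Phi(G')\le\Phi(G)+4\eta^p+\frac{2T\eta^2}{d}<\Phi(G)+\xi,\qquad \xi=196\Big(\frac dc\Big)^p+\frac{98Td}{c^2}.$$
We select an index $j$ with $\Phi(G')<\Phi(G)+\xi$.

**All rounds.** By (10), and because $p(2-p)\le1$,
$$c\xi=196\,d\Big(\frac dc\Big)^{p-1}+\frac{98Td}{c}\le\frac{784\,k\zeta^{p(2-p)}}{L_p^{p-1}}+\frac{196\,k\zeta^{2-p}}{L_p}\le k\zeta\le k+b .$$
By (9),
$$a+c\xi\le T+3k=(1+3\epsilon)T\le2T .$$
By induction, the hypothesis $\Phi(G)\le2T$ holds in every round, and $\|G_c\|_{S_p}^p\le(1+3\epsilon)T$. Lemma 12 completes the proof. ∎

### E.2 Proof of Part (b)

Put $r=2c/k\ge2$ and $m=\lceil19r^{1+1/p}\rceil$. Let $K$ be the direct sum of $k$ copies of $B$. We claim that a block with $q\le r$ selected columns has $\|M\|_{S_p}^p\ge2r$.

Suppose not. Then $\|M\|_2<2r^{1/p}$, while $u\ge18r^{1+1/p}$. The top left entry of (3) gives $u/|s|\le3r^{1/p}$. Hence $|s|\ge6r$, and
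$$\|y\|_1\ge|s|-1-q\ge4r .$$
In particular, $q\ge1$. The off-diagonal block of (3) gives
$$\|y\|_2^2/s^2\le4r^{2/p}/u<1/4 .$$
The remaining diagonal entries of $M$ therefore have absolute values $|y_i|\,|1-y_i/s|\ge|y_i|/2$. The Schatten $p$-norm is at least the $\ell_p$ norm of the diagonal, so
$$\|M\|_{S_p}^p\ge q^{1-p}\big(\|y\|_1/2\big)^p\ge r^{1-p}(2r)^p\ge2r .$$
This contradiction proves the claim.

Every block contributes at least $m-1-q$ to the $p$th power of the error; this is trivial when $q=m$. At least $k/2$ blocks have $q\le r$, and each of these contributes a further $2r$. The total is at least
$$k(m-1)-c+kr=k(m-1)+c .$$
Dividing by $\|K-K_k\|_{S_p}^p=k(m-1)$ gives
$$\rho_p(k,c)^p\ge1+\frac{r^{-1/p}}{38}\ge1+\frac{(k/c)^{1/p}}{76}.\qquad∎$$

### E.3 Proof of Part (c)

Use the matrices of Appendix C.1, with $k$ and $c$ fixed. In any block, $M$ has order at most $c+1$. Thus (5) gives $\|M\|_2=\Omega(\sqrt m)$, and this also holds when $q=0$, since then $M=m+1$. On the other hand, $\|K-K_k\|_{S_p}\le(km)^{1/p}$. The ratio diverges for $p>2$. ∎

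Without shifts we have $y=0$ and $\|M\|_2=(m+1)/(q+1)$, so the ratio diverges for every $p>1$.

## Appendix F. Proof of Theorem 9

The case $\operatorname{rank}K\le k$ is handled as in Appendix D.2. Otherwise put
$$T=\|K-K_k\|_F^2,\qquad r=\sqrt{2k/c},\qquad\tau^2=\frac{k(1-r)}{rT}.$$
Run Algorithm 1 with the imaginary parameter $t=\mathrm i\tau$ and the selection rule below. All iterates are complex symmetric. Initially,
$$\|G_0\|_F^2=\sum_i\frac{\lambda_i^2}{1+\tau^2\lambda_i^2}<\frac k{\tau^2}+T=\frac T{1-r}.$$

Suppose $\|G\|_F^2<1/\phi$ with $\phi>2|h|^2$. Then $\|hG\|_2<1$, so $H$ is defined. It has the same rank as $K$, so $F=\|H\|_F^2>0$.

Each matrix $v_jv_j^T$ has unit Frobenius norm. Choose the one whose Frobenius inner product with $H$ has the largest modulus $\beta$, and subtract the orthogonal projection of $H$ onto it. This is a pivot with a complex step length, and it gives $\|G'\|_F^2=F-\beta^2$.

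Identity (6) still holds, because $H^2=HH^T$. It implies $|\operatorname{tr}(H^2H^*)|\le F\beta$, where $H^*$ is the conjugate transpose. Since $H=G(I+hH)$, we have $F=\operatorname{tr}\big(G(H^*+hHH^*)\big)$. The Cauchy–Schwarz inequality and $\|HH^*\|_F\le F$ give
$$\phi F^2<\|H^*+hHH^*\|_F^2\le F+2|h|F\beta+|h|^2F^2 .$$
Thus $(\phi-|h|^2)F<(1+|h|\beta)^2$. Applying (7) with $\phi-|h|^2$, $|h|$, and $\beta$ in place of $\phi$, $h$, and $\eta$, we obtain
$$\|G'\|_F^2<\frac1{\phi-2|h|^2}.$$
The inequality is strict, so we can again avoid $\omega H_{jj}=1$.

Over $c$ rounds, $\phi$ decreases from $(1-r)/T$ by $2c|h|^2=r(1-r)/T$ and stays positive. Hence $\|G_c\|_F^2<T/(1-r)^2$. By Lemma 10, $G_c=K-C(W-\Delta)^{-1}C^T$ with at most $c$ columns. Since $K$ and $C$ are real, the entrywise real part of $G_c$ is $K-CUC^T$, and its Frobenius norm is no larger. ∎
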